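# The tangent cone to the space of holonomic measures: prescribed homology and compactly supported variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which distributions are derivatives of variations of a holonomic measure, and we show that the homology class can be prescribed along the variation. This corrects and strengthens a theorem of Ríos-Zertuche and settles his conjecture on homology-preserving variations. We then characterize the derivatives of variations that stay in a compact set, along which every smooth action is differentiable. At a smoothly parameterized closed submanifold, of any dimension and codimension, his three conditions produce such variations for compactly supported distributions of all orders. At a polygon they do not.

## 1 Introduction

A holonomic measure on a closed manifold $M$ is a probability measure on $T^nM=TM\oplus\dots\oplus TM$ whose induced $n$-current has no boundary. The main result of Ríos-Zertuche [8, Theorems 19 and 22] states that a distribution $\eta$ is the one-sided derivative of a family of holonomic measures starting at $\mu$ exactly when it satisfies:

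- **(Pos⁺)** $\langle\eta,f\rangle\ge0$ for all nonnegative $f\in C_c^\infty$ that vanish on $\operatorname{supp}\mu$.
- **(Hol)** $\langle\eta,d\omega\rangle=0$ for all $\omega\in\Omega^{n-1}(M)$.
- **(Prob)** $\langle\eta,1\rangle=0$.

For two-sided derivatives one asks for equality in (Pos⁺); this is Condition (Pos). It is conjectured in [8, §5.1] that the family can be kept in one homology class if, in addition,

- **(Hom)** $\langle\eta,\omega\rangle=0$ for all closed $\omega\in\Omega^n(M)$.

We improve on this in three ways.

First, we find the exact conditions. The three above are not sufficient in general (Proposition 13). One has to impose positivity on test functions of some *finite* differentiability. With this change we obtain a characterization at every holonomic measure (Theorem 7). No change is needed if $\eta$ has order at most one, or if $\operatorname{supp}\mu$ is a manifold with corners.

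Second, our variations converge to $\mu$ in mass, and their homology class is an affine function of the parameter. In the construction suggested in [8], the induced current drops to zero for $t\neq0$. It follows that the conjecture is false as stated, and is true for every $\eta$ that is the derivative of some variation.

Third, we construct *confined* variations, whose supports stay in a fixed compact set. These are the ones needed in the calculus of variations, since they give $\frac{d}{dt}\int L\,d\mu_t=\langle\eta,L\rangle$ for every smooth Lagrangian $L$. Theorem 9 characterizes their derivatives by duality. Theorem 10, our principal result, shows that (Pos⁺), (Hol) and (Prob) produce confined variations in two cases: for all compactly supported distributions at smooth cycles, and for square-integrable vector fields at all compactly supported holonomic measures. As an application, a Lagrangian minimized by a smooth cycle acquires a smooth calibration after an arbitrarily small perturbation (Proposition 12).

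### 1.1 Introductory example: a corner can be folded in only one direction

Let $M=\mathbb R^2/\mathbb Z^2$ and $n=1$. Write $s=x_1+x_2$ and $\dot s=v_1+v_2$. Consider the closed staircase through the origin that has velocity $e_2=(0,1)$ where $\sin2\pi s>0$ and velocity $e_1=(1,0)$ where $\sin 2\pi s<0$. Let $\mu$ be the holonomic measure it induces, and let
$$\langle\eta,f\rangle=\partial_{x_1}f(0,e_2)-\partial_{x_2}f(0,e_1).$$
A nonnegative function has zero differential at its zeros, so (Pos) holds. Conditions (Hol), (Prob) and (Hom) are immediate.

Replace the path $(-h,0)\to(0,0)\to(0,h)$ by $(-h,0)\to(-h,h)\to(0,h)$. The integral of $f$ along the curve changes by $-h^2\langle\eta,f\rangle+O(h^3)$. Thus $-\eta$ is the derivative of a confined variation.

The opposite direction is obstructed. Take a smooth $b:\mathbb R^2\to[0,1]$ with $b(e_1)=0$ and $b(e_2)=1$, and set
$$L(x,v)=\Big(\frac1\pi-b(v)\sin2\pi s\Big)\dot s+(\dot s-1)^2.$$
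Let $u(s)$ be a periodic $C^1$ function with $u'=(\sin2\pi s)^+-1/\pi$. Then
$$L+du=\big((\sin2\pi s)^+-b(v)\sin 2\pi s\big)\dot s+(\dot s-1)^2.$$
The coefficient of $\dot s$ in the first term lies in $[0,1]$, so $L+du\ge0$. Equality holds on $\operatorname{supp}\mu$. Hence $\mu$ minimizes the action of $L$ among holonomic measures. But $\langle\eta,L\rangle=-2\pi$, so no confined variation has derivative $\eta$. This obstruction is a form of Carathéodory's classical corner condition for broken extremals.

### 1.2 Related literature

For $n=1$, holonomic measures come from the work of Mather [7] and Mañé [5].

Ríos-Zertuche returned to their variations in three later papers. In [9, Theorem 1] he shows that the velocities of curves in a convex set form the *sequential* closure of the tangent cone. We use this as Lemma 1. The sufficiency of (Pos⁺) for families of positive measures, stated in [8, Theorem 16] and again in [9, Theorem 4], identifies this sequential closure with the closure. Proposition 13 shows that they differ.

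Compactly supported variations are studied in [10], for $n=1$ and in a time-dependent setting. The criterion in [10, Theorem 9] tests $\eta$ against smooth Lagrangians minimized by $\mu$. Our Theorem 9 is modelled on it, but it must use $C^k$ Lagrangians, again by Proposition 13. Variations along vector fields are treated for $n=1$ in [10, Corollary 13], using the regularity of subsolutions from [11]. Theorem 10(b) holds for all $n$ and uses no such regularity. We know of no earlier version of Theorem 10(a).

Several tools are borrowed. Dilating the fibers to make a correction light is an idea of [8]. Lemma 6 is the usual duality between cycles and calibrations [4, 12]. Mollifying a subsolution and integrating it against a minimizing measure is a technique of Evans and Gomes [3]. The Gaussian case of the semigroup in Section 4.4 resembles the Thom form of Mathai and Quillen [6].

## 2 Derivatives of families of positive measures

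In this section $P$ is a smooth manifold without boundary. We fix a locally finite partition of unity $\{\psi_i\}_{i\geq 1}\subset C_c^\infty(P)$. Families need only be defined for small $t$.

### 2.1 Convex sets of measures

Let $\mathscr C$ be a convex set of finite measures on $P$, and let $\mu\in\mathscr C$. Consider the convex cone
$$\mathscr C_\mu=\{\lambda(\nu-\mu):\lambda\ge0,\ \nu\in\mathscr C\}.$$
We say that $\mu$ *minimizes $f$ on $\mathscr C$* if $\langle\sigma,f\rangle\ge0$ for all $\sigma\in\mathscr C_\mu$.

**Lemma 1** (cf. [9, Theorem 1]). *Suppose that $\sigma_j\in\mathscr C_\mu$ converge to $\eta$ on some space of test functions. Then there is a family $\mu_t\in\mathscr C$, $t\ge 0$, with $\mu_0=\mu$ and with derivative $\eta$ on that space. Each quotient $(\mu_t-\mu)/t$ is a convex combination of the $\sigma_j$. Given a norm on their span, we may also require $\|\mu_t-\mu\|\to0$.*

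*Proof.* Choose $t_j\downarrow0$ with $\mu_{t_j}:=\mu+t_j\sigma_j\in\mathscr C$ and $t_j\|\sigma_j\|\to0$, and interpolate linearly. For $t\in[t_{j+1},t_j]$, the quotient is a convex combination of $\sigma_j$ and $\sigma_{j+1}$. ∎

**Proposition 2.** *Suppose that all elements of $\mathscr C_\mu$ are supported in one compact set. For a compactly supported distribution $\eta$, the following are equivalent.*

1. *Some sequence in $\mathscr C_\mu$ converges to $\eta$ in the sense of distributions.*
2. *There is $k$, at least the order of $\eta$, such that $\langle\eta,f\rangle\ge0$ for every $f\in C^k(P)$ that $\mu$ minimizes on $\mathscr C$.*

*Proof.* Let $\sigma_j\to\eta$. The Banach–Steinhaus theorem on $C^\infty(P)$ gives $k$, $C$ and a compact set $Q$ with $|\langle\sigma_j,f\rangle|\le C\|f\|_{C^k(Q)}$ for all $j$. By density the convergence extends to $C^k(P)$, and (2) follows.

Assume (2). Embed $P$ properly in some $\mathbb R^m$ and take $s>k+m/2$, so that $H^s(\mathbb R^m)\subset C^k$. Then $\eta$ and $\mathscr C_\mu$ lie in the Hilbert space $H^{-s}(\mathbb R^m)$. If $\eta$ were outside the norm closure of $\mathscr C_\mu$, some $f\in H^s$ would be nonnegative on $\mathscr C_\mu$ and negative on $\eta$. This contradicts (2). So $\eta$ is the norm limit of a sequence in $\mathscr C_\mu$. ∎

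### 2.2 Positivity of finite order

Let $\mu$ be a finite positive measure and $\eta$ a distribution on $P$. The condition that replaces (Pos⁺) is the following.

- **(Fin⁺)** For each compact $Q\subset P$ there is $k$, at least the order of $\eta$ near $Q$, such that $\langle\eta,f\rangle\ge0$ for all nonnegative $f\in C^k(P)$ that are supported in $Q$ and vanish on $\operatorname{supp}\mu$.

We say that **(Fin)** holds if both $\eta$ and $-\eta$ satisfy (Fin⁺).

**Theorem 3.** *The distribution $\eta$ is the one-sided derivative, on $C_c^\infty(P)$, of a family of positive measures starting at $\mu$ if, and only if, (Fin⁺) holds. In that case there are compactly supported signed measures $\sigma_j\ge-C_j\mu$ such that*
$$\sigma_j\to\eta\ \text{ on }C_c^\infty(P),\qquad\langle\sigma_j,1\rangle-\sum_{i\le j}\langle\eta,\psi_i\rangle\to0.\tag{1}$$

*Proof.* Suppose that the family exists. Apply the Banach–Steinhaus theorem to $j(\mu_{1/j}-\mu)$ on the smooth functions supported in a compact neighborhood of $Q$. For some $k$, the convergence to $\eta$ extends to the $C^k$ functions supported in $Q$. Each difference quotient is nonnegative on the functions appearing in (Fin⁺), so $\eta$ is too.

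Conversely, assume (Fin⁺). Let $Q_i=\operatorname{supp}\psi_i$, and let $\mathscr C^i$ consist of the finite positive measures $\nu$ with $\nu-\mu$ supported in $Q_i$. Suppose that $\mu$ minimizes $f\in C^k$ on $\mathscr C^i$. Adding Dirac masses to $\mu$ shows that $f\ge0$ on $Q_i$. Removing $\mu|_{Q_i}$ shows that $\int_{Q_i}f\,d\mu\le0$. Hence $\psi_if$ is nonnegative and vanishes on $\operatorname{supp}\mu$. If $k$ is the integer that (Fin⁺) assigns to $Q_i$, we get $\langle\psi_i\eta,f\rangle\ge0$.

Proposition 2 gives $\sigma_{ij}\in\mathscr C^i_\mu$ with $\sigma_{ij}\to\psi_i\eta$ as $j\to\infty$. Passing to subsequences, we may assume that $|\langle\sigma_{ij},1\rangle-\langle\eta,\psi_i\rangle|\le2^{-i-j}$. By local finiteness, $\sigma_j=\sum_{i\le j}\sigma_{ij}$ satisfies (1). Lemma 1 provides the family. ∎

**Lemma 4.** *Condition (Pos⁺) implies (Fin⁺) if $\eta$ has order at most one, or if $S=\operatorname{supp}\mu$ is a smooth submanifold, possibly with boundary and corners.*

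*Proof.* By a partition of unity we may work in a chart. Let $f\geq0$ have compact support and vanish on $S$. If $f$ vanishes *near* $S$, mollification and (Pos⁺) give $\langle\eta,f\rangle\ge0$.

Suppose that $\eta$ has order at most one and $f\in C^1$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ near $0$ and to $1$ on $[1,\infty)$. The functions $f\,\chi(f/\varepsilon)$ vanish near $S$. They converge to $f$ in $C^1$, because $df=0$ wherever $f=0$.

In the second case we may take $S=F\times\{0\}$ in coordinates $(x,y)$, with $F=[0,\infty)^a\times\mathbb R^b$. Let $\eta$ have order $k$ in the chart, and let $f\in C^{k+2}$. After an arbitrarily small translation, $f(x,0)=0$ for $x$ near $F$. A cutoff in $x$ splits $f$ into a piece that vanishes near $S$ and a piece that vanishes on $\{y=0\}$.

The latter piece is nonnegative, so it equals $A(x,y)y\cdot y$ for a matrix $A$ of class $C^k$. If $A_\varepsilon$ is smooth and within $\varepsilon$ of $A$ in $C^k$, then $A_\varepsilon y\cdot y+\varepsilon|y|^2$ is smooth, nonnegative, and zero on $S$. Multiply by a cutoff equal to $1$ on $\operatorname{supp}f$, apply (Pos⁺), and let $\varepsilon\to0$. ∎

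## 3 Preliminaries on holonomic measures

### 3.1 Setting

Let $M$ be a closed oriented Riemannian manifold of dimension $d$, and let $1\le n\le d$. Points of $T^nM$ are written $(x,v)=(x,v_1,\dots,v_n)$, and $\operatorname{vol}(v)=|v_1\wedge\dots\wedge v_n|$. We regard $n$-forms as functions on $T^nM$. A smooth map between manifolds pulls back functions on these bundles through its differential.

A finite signed measure $\sigma$ is *mild* if $\int\operatorname{vol}\,d|\sigma|<\infty$. It induces the current $T_\sigma(\omega)=\int\omega\,d\sigma$, which has finite mass. The set $\mathscr H$ of *holonomic measures* consists of the mild probability measures $\mu$ with $\partial T_\mu=0$. The class of $T_\mu$ is denoted $\rho(\mu)\in H_n(M;\mathbb R)$.

For $r\ge1$, let $K_r=\{(x,v):|v_i|\le r\text{ for all }i\}$. Let $\mathscr H_r$ be the set of holonomic measures supported in $K_r$.

### 3.2 Corrections and calibrations

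For $a>0$, let $\Lambda_a\nu$ be $1/a$ times the image of $\nu$ under $v_1\mapsto av_1$. This operation preserves the induced current and divides the total weight by $a$.

Let $\mu\in\mathscr H$. Let $\sigma\ge-C\mu$ be mild with $\partial T_\sigma=0$, and put $m=\langle\sigma,1\rangle$. Then
$$\sigma^\sharp=\sigma+2m^+(\Lambda_2\mu-\mu)+m^-(\Lambda_{1/2}\mu-\mu)\tag{2}$$
has total weight zero and induces the same current as $\sigma$. It is bounded below by a multiple of $-\mu$, so it belongs to $\mathscr H_\mu$.

**Lemma 5.** *Every $n$-current $R$ of finite mass $\mathbf M(R)$ equals $T_\kappa$ for a positive measure $\kappa$ carried by the orthonormal $n$-frames, with $\langle\kappa,1\rangle\le C\,\mathbf M(R)$.*

*Proof.* Choose a Borel orthonormal frame $E_1,\dots,E_d$ of $TM$, and write $R=\sum_IR_I\,E_{i_1}\wedge\dots\wedge E_{i_n}$ with signed measures $R_I$. Lift $R_I^\pm$ to $T^nM$ by the section $(\pm E_{i_1},E_{i_2},\dots,E_{i_n})$, and add the results. ∎

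**Lemma 6.** *Suppose that $\mu$ minimizes a continuous function $L$ on $\mathscr H_r$, and that $\int L\,d\mu=0$. For each $\delta\in(0,1]$ there is a smooth exact $n$-form $\alpha$ with $\alpha\le L+\delta$ on $K_r$. These forms are bounded uniformly in $\delta$.*

*Proof.* Otherwise the affine space $L+\delta-d\Omega^{n-1}(M)$ misses the open cone of positive functions in $C(K_r)$. A separating functional is, after normalization, a measure $\nu\in\mathscr H_r$ with $\int(L+\delta)\,d\nu\le0$. This contradicts minimality. Reversing $v_1$ shows that $|\alpha|\le1+\max_{K_1}|L|$ on $K_1$. ∎

## 4 The holonomic tangent cone

### 4.1 Variations with prescribed homology

Take $P=T^nM$. Following [8], we put $\langle\eta,f\rangle=\sum_i\langle\eta,\psi_if\rangle$ when $f$ is an $n$-form or a constant. We call $\eta$ *mild* if these series converge absolutely. By the Banach–Steinhaus theorem, $T_\eta(\omega)=\langle\eta,\omega\rangle$ is then a current. Under (Hol) it has a homology class $\rho(\eta)$, and (Hom) says that $\rho(\eta)=0$.

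A *variation of $\mu$ with derivative $\eta$* is a family $\mu_t\in\mathscr H$, $t\geq0$, such that $\mu_0=\mu$ and
$$\frac d{dt}\Big|_{t=0+}\int f\,d\mu_t=\langle\eta,f\rangle\tag{3}$$
for all $f$ in $\mathcal T=C_c^\infty(T^nM)\oplus\Omega^n(M)\oplus\mathbb R$. Two-sided variations are defined in the same way. They are obtained by joining variations with derivatives $\eta$ and $-\eta$.

**Theorem 7.** *Let $\mu\in\mathscr H$ and let $\eta$ be mild. There is a variation of $\mu$ with derivative $\eta$ if, and only if, (Fin⁺), (Hol) and (Prob) hold. It can be chosen so that*
$$\rho(\mu_t)=\rho(\mu)+t\rho(\eta)\qquad\text{and}\qquad\lim_{t\to0}\int(1+\operatorname{vol})\,d|\mu_t-\mu|=0.\tag{4}$$
*In particular, a homology-preserving variation exists if, and only if, (Hom) holds as well. The same statements are true for two-sided variations, with (Fin) in place of (Fin⁺).*

*Proof.* Necessity follows from Theorem 3 and from (3) applied to forms and constants.

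For sufficiency, take $\sigma_j$ as in (1). By (Prob), $\langle\sigma_j,1\rangle\to0$. By (Hol) and de Rham regularization [2], there are smooth closed currents $Z_j\to T_\eta$ in the class $\rho(\eta)$. Lemma 5 gives positive measures $\kappa_j$ with $T_{\kappa_j}=Z_j-T_{\sigma_j}$. Choose $a_j\ge j(1+\langle\kappa_j,1\rangle)$, and put
$$\sigma_j'=\sigma_j+\Lambda_{a_j}\kappa_j.$$
The second term has weight at most $1/j$ and is supported where $|v_1|\ge j$. Also $T_{\sigma_j'}=Z_j$. Hence $\sigma'_j\to\eta$ on $\mathcal T$.

The measures $(\sigma_j')^\sharp\in\mathscr H_\mu$ given by (2) have the same limit, and they all have class $\rho(\eta)$. Now apply Lemma 1 with the norm $\int(1+\operatorname{vol})\,d|\cdot|$. ∎

**Remark 8.** In [8], equation (3) is stated only for $f\in C_c^\infty$, although it is applied to forms and constants. It has to be required for them: otherwise we could take $Z_j=0$ above and drop (Hol). Condition (Fin⁺) is necessary under either reading.

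### 4.2 Confined variations

For the rest of Section 4, $\mu\in\mathscr H$ and $\eta$ have compact support. A variation is *confined* if it stays in some $\mathscr H_r$. In that case (3) holds for every $f\in C^\infty(T^nM)$.

**Theorem 9.** *The following are equivalent.*

1. *$\eta$ is the derivative of a confined variation of $\mu$.*
2. *$\eta$ is the derivative of a confined variation of $\mu$ that satisfies (4).*
3. *$\eta$ is the derivative of a variation of $\mu$ for which (3) also holds with $f=\sqrt{1+\operatorname{vol}^2}$.*
4. *There are $r$ with $\mu\in\mathscr H_r$, and $k$ at least the order of $\eta$, such that $\langle\eta,L\rangle\ge0$ for every $L\in C^k(T^nM)$ that $\mu$ minimizes on $\mathscr H_r$.*

*Proof.* Statements 1 and 4 are equivalent by Lemma 1 and Proposition 2. Clearly 2 implies 3.

To see that 1 implies 2, take $\sigma_j\in(\mathscr H_r)_\mu$ converging to $\eta$. Let $\{h_l\}$ consist of a basis of $H_n(M;\mathbb R)$ and its negatives. By Lemma 5, $h_l$ is represented by a closed current $T_{\kappa_l}$, with $\kappa_l\geq0$ supported in $K_1$. Since $\rho(\sigma_j)\to\rho(\eta)$, there are $c_{jl}\ge0$ tending to zero with
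$$\rho(\sigma_j)+\sum_lc_{jl}h_l=\rho(\eta).$$
Apply Lemma 1 to $\sigma_j+\sum_lc_{jl}\kappa_l^\sharp\in(\mathscr H_{2r})_\mu$.

To see that 3 implies 1, take $\chi\in C_c^\infty(T^nM;[0,1])$ equal to $1$ near the supports of $\mu$ and $\eta$. Then
$$\int(1-\chi)\sqrt{1+\operatorname{vol}^2}\,d\mu_t=o(t).$$
By Lemma 5, we can replace $(1-\chi)\mu_t$ by a measure on $K_1$ of weight $o(t)$ that induces the same current. After normalization we have a confined variation with derivative $\eta$. ∎

Statement 4 refers to all Lagrangians minimized by $\mu$, and the next theorem replaces it by the explicit conditions. Let $N\subset M$ be a closed embedded $n$-dimensional submanifold with a smooth frame $e=(e_1,\dots,e_n)$ of $TN$. Orient $N$ by $e$, and let $\theta$ be the volume form with $\theta(e)=1$. The normalized image of $\theta$ under $e:N\to T^nM$ is holonomic by Stokes' theorem. We call it a *smooth cycle*.

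**Theorem 10.** *Assume one of the following.*

(a) *$\mu$ is a smooth cycle, and $\eta$ is any compactly supported distribution.*

(b) *$\mu$ is any compactly supported holonomic measure, and*
$$\langle\eta,f\rangle=\int(af+Xf)\,d\mu+\int f\,d\kappa,$$
*where $a\in L^1(\mu)$, $X$ is a Borel vector field on $T^nM$ with $|X|\in L^2(\mu)$, and $\kappa$ is a finite positive measure with compact support.*

*Then $\eta$ is the derivative of a confined variation of $\mu$ if, and only if, (Pos⁺), (Hol) and (Prob) hold. The variation can be taken homology preserving if, and only if, (Hom) also holds. If (Pos) holds in case (a), or $\kappa=0$ in case (b), it can moreover be taken two-sided.*

The staircase of Section 1.1 shows that (a) fails for piecewise smooth cycles. It also shows that (b) fails for first-order distributions whose coefficients are singular with respect to $\mu$.

The necessity of the conditions is clear. For the remaining assertions it is enough to verify statement 4 of Theorem 9. Fix $r$ such that the interior of $K_r$ contains both supports, and fix $k\ge2$ at least the order of $\eta$. Let $\mu$ minimize $L\in C^k$ on $\mathscr H_r$. By (Prob), we may assume that $\int L\,d\mu=0$. We have to prove that
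$$\langle\eta,L\rangle\ge0.\tag{5}$$
In both cases we embed $M$ in some $\mathbb R^q$, and we let $\Pi$ be the projection of a tubular neighborhood onto $M$.

### 4.3 Variations along vector fields

*Proof of Theorem 10(b).* Take $\alpha$ from Lemma 6 with $\delta=\varepsilon^2$, and let $g=\Pi^*(L+\varepsilon^2-\alpha)$. On a fixed neighborhood of $\operatorname{supp}\mu\cup\operatorname{supp}\eta$ in $\mathbb R^q\times\mathbb R^{qn}$ we have
$$0\le g\le C,\qquad|\nabla_v^2g|\le C.$$
The constants do not depend on $\varepsilon$, because $\Pi^*\alpha$ is a polynomial in $v$ with bounded coefficients.

Choose an even nonnegative $\psi\in C_c^\infty(\mathbb R^q)$ with $\int\psi^4=1$, and set
$$g_\varepsilon(x,v)=\int\psi^4(z)\,g(x-\varepsilon z,v)\,dz.$$
Define $L_\varepsilon$ from $\Pi^*L$ in the same way. Then $L_\varepsilon\to L$ in $C^1$ and $L_\varepsilon-L=O(\varepsilon^2)$ on compact subsets of $T^nM$. Convolution preserves exact forms. Using that $\mu$ is holonomic, and then (Hol) and (Prob), we get
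$$\int g_\varepsilon\,d\mu=O(\varepsilon^2),\qquad\langle\eta,g_\varepsilon\rangle=\langle\eta,L_\varepsilon\rangle\to\langle\eta,L\rangle.\tag{6}$$

On $\operatorname{supp}\mu$, Taylor's formula with step $\varepsilon$ and the positivity of $g_\varepsilon$ give $|\nabla_vg_\varepsilon|\le g_\varepsilon/\varepsilon+C\varepsilon$. Since $g$ is bounded, Hölder's inequality gives
$$|\nabla_xg_\varepsilon|\le\frac C\varepsilon\int\psi^3g\,dz\le\frac C\varepsilon\int(\psi^4g)^{3/4}\,dz\le\frac C\varepsilon\,g_\varepsilon^{3/4}.$$
Together with (6) and Jensen's inequality, these bounds yield
$$\int|\nabla g_\varepsilon|\,d\mu\le C\varepsilon^{1/2},\qquad\int|\nabla g_\varepsilon|^2\,d\mu\le C.$$
Thus $\nabla g_\varepsilon\to0$ weakly in $L^2(\mu)$, and $\int Xg_\varepsilon\,d\mu\to0$. Also $\int ag_\varepsilon\,d\mu\to0$, since $g_\varepsilon$ is bounded and tends to zero in $L^1(\mu)$. Finally $\int g_\varepsilon\,d\kappa\ge0$. Now (5) follows from (6). ∎

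### 4.4 Variations of smooth cycles

The idea is to view $\eta$, over each point of $N$, as the generator of a convolution semigroup. Condition (Pos⁺) makes the semigroup positive, and (Hol) makes it commute with the exterior derivative.

Let $\mathcal P^k$ be the space of $C^k$ functions on $\mathbb R^m$ whose derivatives of orders $0,\dots,k$ grow at most polynomially.

**Lemma 11.** *Let $\ell$ be a real compactly supported distribution of order at most $k$ on $\mathbb R^m$. Suppose that $\ell(h)\ge0$ whenever $h\ge0$ is smooth and $h(0)=0$. Then there are finite positive measures $\nu_t$, $t\geq0$, with Fourier transforms $e^{t\hat\ell}$. For $t\le1$, each of their moments is bounded in terms of the support of $\ell$ and its norm on $C^k$. The map $t\mapsto\nu_t(h)$ is continuous for $h\in\mathcal P^0$, and*
$$\nu_t(h)=h(0)+\int_0^t\nu_s\big(z\mapsto\ell(h(z+\cdot))\big)\,ds\qquad\text{for }h\in\mathcal P^k.\tag{7}$$

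*Proof.* Apply $\ell$ to $|\sum c_je^{\mathrm i\xi_j\cdot z}|^2$ with $\sum c_j=0$. This shows that the Hermitian function $\hat\ell$ is conditionally positive definite. By Schoenberg's theorem [1, Theorem 3.2.2], $e^{t\hat\ell}$ is then positive definite, and Bochner's theorem gives $\nu_t$.

The even moments are, up to sign, derivatives of $e^{t\hat\ell}$ at $0$. This gives the bounds, and with Lévy's continuity theorem it gives the continuity in $t$. Identity (7) holds on $C_c^\infty$ by Fourier inversion. It extends to $\mathcal P^k$ by cutoff, mollification and dominated convergence. ∎

*Proof of Theorem 10(a).* Lemma 6 gives uniformly bounded exact forms $\alpha_j$ with $\alpha_j\le L+1/j$ on $K_r$. Constants below do not depend on $j$. By (Pos⁺), $\eta$ is a positive measure away from $\operatorname{supp}\mu$.

**Step 1: transfer to a product.** Let $W=N\times\mathbb T^q$. Choose a smooth map $\varsigma:\mathbb T^q\to\mathbb R^q$ with small image and with $\varsigma(y)=y$ near $0$. Let $\Pi_N$ be the nearest-point projection onto $N$. On a small neighborhood $U$ of $N$ in $M$, the maps
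$$\Xi:U\to W,\quad\Xi(z)=(\Pi_Nz,\,z-\Pi_Nz),\qquad\Theta:W\to M,\quad\Theta(x,y)=\Pi(x+\varsigma(y))$$
satisfy $\Theta\circ\Xi=\mathrm{id}$. Take $\chi\in C_c^\infty(U;[0,1])$ equal to $1$ near $N$, and put
$$\zeta=\Xi_*(\chi\eta),\qquad L'=\Theta^*L,\qquad\beta_j=\Theta^*\alpha_j.$$
The distribution $\zeta$ satisfies (Pos⁺) relative to $S=\{((x,0),e(x)):x\in N\}$. We have $\beta_j\le L'+1/j$ on a fixed neighborhood $O$ of $S\cup\operatorname{supp}\zeta$. Passing to a subsequence, we may assume that $\beta_j\to\beta$ weakly\* in $L^\infty(W)$.

By (Hol), $\partial T_\zeta(\omega)=-\langle\eta,d\chi\wedge\Xi^*\omega\rangle$. Since $d\chi$ vanishes near $N$, the current $\partial T_\zeta$ has finite mass. Let $G$ be the Green operator of the Hodge Laplacian on $W$, and put $R=-\partial^*G\,\partial T_\zeta$. By the Hodge decomposition of currents [2],
$$T=T_\zeta+R\quad\text{is closed.}$$
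The kernel of $\partial^*G$ is $O(\operatorname{dist}^{1-\dim W})$, so $R$ has $L^1$ coefficients.

Since $\beta_j$ and $\alpha_j$ are exact, and $(1-\chi)\eta$ is a positive measure,
$$R(\beta_j)=-\langle\eta,\chi\alpha_j\rangle=\langle\eta,(1-\chi)\alpha_j\rangle\le\langle\eta,(1-\chi)(L+1/j)\rangle.$$
Also $\langle\zeta,L'\rangle=\langle\eta,\chi L\rangle$. So (5) will follow from
$$\langle\zeta,L'\rangle+R(\beta)\ge0.\tag{8}$$

**Step 2: smoothing along $N$.** The frame $e_1,\dots,e_n,\partial_{y_1},\dots,\partial_{y_q}$ identifies $T^nW$ with $N\times F$, where $F=\mathbb T^q\times\mathbb R^{(n+q)\times n}$. Then $S=N\times\{z_0\}$ for a single point $z_0\in F$.

For small $s\in\mathbb R^n$, let $\Phi_s$ be the time-one map of $\sum s_ie_i$, acting on the first factor of $W$. Define the matrix $A_s(x)$ by $(D\Phi_s\,e(x))A_s(x)=e(\Phi_sx)$. The map
$$\hat\Phi_s(x,y,v)=\big(\Phi_sx,\ y,\ (D\Phi_sv)A_s(x)\big)$$
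preserves $S$. We write it as $(x,z)\mapsto(\Phi_sx,H_{s,x}(z))$, with $H_{s,x}(z_0)=z_0$. The distribution $f\mapsto\langle\zeta,f\circ\hat\Phi_s/\det A_s\rangle$ induces the current $(\Phi_s)_*T_\zeta$.

Average this distribution, and also $(\Phi_s)_*R$, against a mollifier $\phi(s)$. The sum of the averaged currents is closed. As $\phi$ concentrates at $0$, the averages of $R$ converge in $L^1$, the pairings with $L'$ converge, and the supports of the averaged distributions lie in $O$. It therefore suffices to prove (8) for the averages.

Substitute $x'=\Phi_s(x)$ for $s$. This gives $\phi(s)\,ds/\det A_s(x)=J(x,x')\,\theta(x')$, with $J\ge0$ smooth. The average of $\zeta$ is thus the integral, against $\theta(x')$, of the distributions on $F$ given by
$$h\mapsto\big\langle\zeta,\ (x,z)\mapsto J(x,x')\,h(H_{s(x,x'),x}(z))\big\rangle.$$
The same substitution applies to $R$. Hence we may assume that
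$$\zeta=\int_N\zeta_x\,\theta(x),\qquad R=\int_NR_x\,\theta(x),$$
with the following properties:

- The $\zeta_x$ are supported in one compact subset of $F$, and depend smoothly on $x$ as functionals on $C^k$.
- We have $\langle\zeta_x,h\rangle\ge0$ if $h\ge0$ is smooth and $h(z_0)=0$.
- The $n$-vector fields $R_x\in L^1(\mathbb T^q)$ depend smoothly on $x$.

**Step 3: an operator that commutes with $d$.** Let $\theta^1,\dots,\theta^n$ be the coframe dual to $e$, and let $\iota_a$ be contraction with $\partial_{y_a}$. We view forms on $W$ as functions with values in a fixed exterior algebra. The operators $D_{ai}=\theta^i\wedge\iota_a$ generate a commutative unital algebra $\mathfrak A$. Its elements preserve degrees, and commute with each $\iota_a$ and each $\theta^i\wedge$.

The algebra $\mathfrak A$ is spanned by the operators $\theta^I\wedge\iota_B$ with $|I|=|B|$. For an $n$-covector $\omega$ we have $(\theta^I\wedge\iota_B\omega)(e)=\pm\omega(e_{I^c}\wedge\partial_{y_B})$. So each $n$-vector $\xi$ determines a unique $[\xi]\in\mathfrak A$, linear in $\xi$, with
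$$([\xi]\omega)(e)=\omega(\xi)\quad\text{for all }n\text{-covectors }\omega.$$
Write $[v]=[v_1\wedge\dots\wedge v_n]$. For a form $\omega$ of any degree, define
$$(\mathcal A\omega)(x,y')=\big\langle\zeta_x,\ (y,v)\mapsto[v]\,\omega(x,y'+y)\big\rangle+\int_{\mathbb T^q}[R_x(y)]\,\omega(x,y'+y)\,dy.$$
For $n$-forms this gives $\int_{N\times\{0\}}\mathcal A\omega=T(\omega)$.

Call a smooth form *trigonometric* if it has finitely many Fourier modes in $y$. On each mode, $\mathcal A$ acts as multiplication by a smooth function $N\to\mathfrak A\otimes\mathbb C$. So on trigonometric forms the series $e^{t\mathcal A}$ converges with all its derivatives.

Let $\mathcal B=d\mathcal A-\mathcal Ad$. It commutes with the translations $\tau_y^*$ of the torus. It anticommutes with $\iota_a$, because $\mathcal A$ commutes with $\iota_a$ and with $d\iota_a+\iota_ad=\partial_{y_a}$. By the Leibniz rule, it commutes up to sign with multiplication by forms $\gamma$ on $N$. For each $(n-1)$-form $\omega$, Stokes' theorem gives
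$$\int_{N\times\{0\}}\mathcal B\omega=-T(d\omega)=0.$$
Apply this to $\gamma\wedge\iota_B\tau_y^*\omega$ with $\deg\gamma=|B|$. We obtain $\int_{N\times\{y\}}\gamma\wedge\iota_B\mathcal B\omega=0$ for all $\gamma$, $B$ and $y$. Hence $\mathcal B\omega=0$. It follows that, for trigonometric $(n-1)$-forms $\omega$,
$$\int_{N\times\{0\}}e^{t\mathcal A}d\omega=\int_{N\times\{0\}}d\,e^{t\mathcal A}\omega=0.\tag{9}$$

**Step 4: the positive semigroup.** For $p\in\mathbb R^{q\times n}$, let $v(p)$ be the frame with vectors $e_i+\sum_ap_{ai}\partial_{y_a}$. Write $p\cdot D=\sum p_{ai}D_{ai}$. This is the derivation that generates the shear taking $e$ to $v(p)$, so $[v(p)]=e^{p\cdot D}$.

A frame close to $e$ is uniquely of the form $v(p)u$, with $u$ an $n\times n$ matrix close to the identity. We have $[v(p)u]=\det u\;e^{p\cdot D}$. Use $z=(y,p,u-\mathrm{Id})\in\mathbb R^m$ as coordinates on $F$ centered at $z_0$. Fix a small coordinate ball $V$ with $N\times\overline V\subset O$ and $\det u\geq 1/2$ on $V$. Choose $\chi_0,\chi_1\in C_c^\infty(V;[0,1])$ with $\chi_0=1$ near $z_0$ and $\chi_1=1$ near $\operatorname{supp}\chi_0$.

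Write $\mathcal A=\mathcal A^0+\mathcal A^1$, where $\mathcal A^0$ is the contribution of $\chi_0\zeta_x$. The remainders $\zeta_x^1=(1-\chi_0)\zeta_x$ are positive measures of bounded weight. Hence $\mathcal A^1$, which comes from $\zeta^1_x$ and $R_x$, is bounded for the supremum norm.

Lemma 11 applies to $\ell_x=\det u\cdot\chi_0\zeta_x$. It gives measures $\nu_t^x$, weakly continuous in $x$, with uniformly bounded moments. Put $Q_t=\nu_t^x(dz)\,\theta(x)$. If $f(x,z)$ is continuous and has polynomial growth in $z$, uniformly in $x$, dominated convergence gives
$$\lim_{t\to0}\int f\,dQ_t=\int_Nf(x,0)\,\theta.\tag{10}$$

For $\lambda\in\mathbb Z^q$, consider $h(z)=e^{2\pi\mathrm i\lambda\cdot y}e^{p\cdot D}$. Its entries are in $\mathcal P^k$, because $p\cdot D$ is nilpotent, and $h(z+z')=h(z)h(z')$. So (7) gives $\nu_t^x(h)=e^{t\ell_x(h)}$. Since $\ell_x(h)$ is the multiplier of $\mathcal A^0$ on the mode $\lambda$, we have
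$$(e^{t\mathcal A^0}\omega)(x,0)=\int e^{p\cdot D}\,\omega(x,y)\,d\nu_t^x$$
for trigonometric $\omega$. The multipliers of $\mathcal A^0$ and $\mathcal A^1$ commute, so (9) becomes
$$\int(e^{t\mathcal A^1}d\omega)_{(x,y)}(v(p))\,dQ_t=0.$$
The left side is continuous for the supremum norm of $d\omega$. The identity therefore holds for every smooth exact $n$-form, and in particular for $\beta_j$.

Now expand $e^{t\mathcal A^1}=1+t\mathcal A^1+O(t^2)$. In the term of order $t$, replacing $v(p)$ by $e$ changes the integrand by at most $C(|p|+|p|^n)$. By (10),
$$0=\int(\beta_j)_{(x,y)}(v(p))\,dQ_t+t\int(\mathcal A^1\beta_j)_{(x,y)}(e)\,dQ_t+o(t),\tag{11}$$
uniformly in $j$.

**Step 5: comparison with the Lagrangian.** For a large constant $C$, put
$$h_x=\chi_1\frac{L'(x,\cdot)}{\det u}+C(1-\chi_1)(1+|p|^2)^n\in\mathcal P^k.$$
The first integrand in (11) is at most $h_x+2/j$. We have $\int_Nh_x(0)\,\theta=0$, because $\int L\,d\mu=0$. Also $\ell_x(h_x)=\langle\zeta_x,\chi_0L'\rangle$. By (7) and (10), the first integral in (11) is at most
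$$t\,\langle\zeta,\chi_0L'\rangle+o(t)+C/j.$$

The second integrand equals $\int\tau_y^*\beta_j\,d\zeta_x^1+R_x(\tau_y^*\beta_j)$. It is at most $f(x,y)+R_x(\beta_j)+C/j$, where
$$f(x,y)=\int\tau_y^*L'\,d\zeta_x^1+C\min(|y|,1)+C\,\|R_x(\cdot-y)-R_x\|_{L^1}.$$
Indeed, for small $y$ the translate of $\operatorname{supp}\zeta$ lies in $O$, where $\beta_j\le L'+1/j$. For the remaining $y$, the middle term absorbs the bounded difference between the two integrals against $\zeta^1_x$. The function $f$ is bounded and continuous. By (10), the second integral in (11) is at most
$$\langle\zeta,(1-\chi_0)L'\rangle+R(\beta_j)+o(1)+C/j.$$

Insert both bounds in (11) and let $j\to\infty$. We obtain
$$0\le t\big(\langle\zeta,L'\rangle+R(\beta)\big)+o(t).$$
This proves (8), and with it the theorem. ∎

## 5 Examples

### 5.1 Criticality and smooth calibrations

The weak KAM statements of [8, §§5.3–5.4] approximate the fiber derivative of $L$ by that of an exact form, in $L^2(\mu)$ only. For $n=1$, [11, Theorem 3] approximates $L$ by functions $c+d\omega+g$ with $g\ge0$ and $\int g\,d\mu$ small. At smooth cycles we obtain exact contact, in all dimensions.

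**Proposition 12.** *Let $\mu$ be a smooth cycle and let $L\in C^\infty(T^nM)$. The following are equivalent.*

1. *$\mu$ minimizes $\int L\,d\nu$ among compactly supported holonomic measures $\nu$.*
2. *$\langle\eta,L\rangle\ge0$ for every compactly supported $\eta$ that satisfies (Pos⁺), (Hol) and (Prob).*
3. *$L$ is a limit in $C^\infty_{\mathrm{loc}}$ of Lagrangians $c+\alpha+g$, where $c$ is a constant, $\alpha$ is a smooth exact form, and $g\ge0$ is smooth and vanishes on $\operatorname{supp}\mu$.*

*The same holds for minimization within the homology class of $\mu$, with (Hom) added in statement 2 and with $\alpha$ closed in statement 3.*

*Proof.* Statement 1 implies 2 by Theorem 10(a). The Lagrangians $c+\alpha+g$ form a convex cone in the Fréchet space $C^\infty(T^nM)$. Its dual cone consists of the distributions in statement 2, so 2 implies 3 by the Hahn–Banach theorem. Finally, $\mu$ minimizes each $c+\alpha+g$, and this property passes to the limit. The homological version has the same proof. ∎

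For the staircase of Section 1.1, statement 1 holds while statements 2 and 3 fail.

### 5.2 Smooth test functions do not suffice

**Proposition 13.** *For every $M$ and $1\le n\le d$, there are a compactly supported $\mu\in\mathscr H$ and a compactly supported distribution $\eta$ of order two with the following properties.*

1. *$\eta$ satisfies (Pos), (Hol), (Prob) and (Hom). Moreover, for all large $r$, it annihilates every smooth Lagrangian that $\mu$ minimizes on $\mathscr H_r$.*
2. *$\eta$ is a limit of derivatives of two-sided confined variations of $\mu$.*
3. *$\eta$ is not the one-sided derivative of any family of positive measures starting at $\mu$.*

*Proof.* Let $s_j=2^{-j}$ for $j\ge2$. Choose a continuous function $\varphi:[0,1]\to[1,2]$ that equals $1+((s-s_j)^+)^{j+1}$ near each $s_j$. Near $s_j$ it is of class $C^j$ but not $C^{j+1}$.

In a chart of $M$, let $s=x_1$, and let $w$ be the first coordinate of $v_1$. Let $\mu'$ be the image of Lebesgue measure on $[0,1]$ under
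$$s\mapsto p(s)=\big((s,0,\dots,0),\ \varphi(s)\partial_1,\ \partial_2,\dots,\partial_n\big).$$
Let $\mu$ be the average of $\mu'$ and its image under $v_1\mapsto-v_1$. Then $T_\mu=0$, so $\mu$ is holonomic. Put $p_j=p(s_j)$ and
$$\langle\eta,f\rangle=-\sum_{j\ge2}2^{-j}\,\partial_w^2f(p_j).$$
Forms and constants are affine in $w$, so (Hol), (Prob) and (Hom) hold.

Take $r$ such that $\operatorname{supp}\mu$ lies in the interior of $K_r$. Let $\mu$ minimize $L\in C^{j+2}$ on $\mathscr H_r$, and normalize so that $\int L\,d\mu=0$. For a continuous function $a$ and small $|t|$, consider the image of $(1+ta)\mu$ under $v_1\mapsto v_1/(1+ta)$. It is a positive multiple of an element of $\mathscr H_r$, so the integral of $L$ against it is nonnegative. Differentiating at $t=0$ gives
$$\int a\,(L-w\,\partial_wL)\,d\mu=0.$$
Hence the $C^{j+1}$ function $E=L-w\,\partial_wL$, restricted to the $(s,w)$-plane containing $p([0,1])$, vanishes on the graph of $\varphi$. If $\partial_wE(p_j)=-\partial_w^2L(p_j)$ were nonzero, the implicit function theorem would make $\varphi$ of class $C^{j+1}$ near $s_j$. Therefore
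$$\partial_w^2L(p_j)=0.$$
For smooth $L$ this holds for all $j$. Nonnegative functions that vanish on $\operatorname{supp}\mu$ are minimized by $\mu$, so property 1 follows. By Theorem 9, each partial sum of $\eta$ is the derivative of a two-sided confined variation. This gives property 2.

Finally, let $f_j=\chi_j\cdot(w-\varphi(s))^2$, where $\chi_j\geq0$ is a cutoff with small support that equals $1$ near $p_j$. The functions $f_j$ are nonnegative, of class $C^j$, supported in one compact set, and zero on $\operatorname{supp}\mu$. Yet $\langle\eta,f_j\rangle=-2^{1-j}<0$. So (Fin⁺) fails, and property 3 follows from Theorem 3. ∎

Thus the tangent cone need not be closed, and in general it cannot be described by conditions $\langle\eta,f\rangle\geq0$ with $f$ smooth. By Lemma 4, two is the lowest order at which (Pos⁺) and (Fin⁺) can differ.
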